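# A short pathwise proof for contrast estimation from noisy observations of diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

El Kolei and Navarro estimate the parameters of a stationary diffusion, sampled at a fixed step with additive noise, by minimizing a deconvolution contrast over a compact set. Their main theorem gives consistency, asymptotic normality and, when the limiting score has a single zero, eventual uniqueness. It assumes identifiability, dominated derivatives, an invertible Hessian and a central limit theorem for the score. We prove it in about a page from Birkhoff's ergodic theorem, reading the domination of the score as holding around the parameter set unless that set is convex. The argument takes place on one sample path, and a single identity yields both normality and uniqueness. Consistency and uniqueness are obtained almost surely.

**Keywords:** M-estimator; Deconvolution; Diffusion processes; Ergodic theorem; Estimating equations.

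## 1 Introduction

A diffusion is often recorded only at discrete dates and through measurement errors, and its likelihood is then rarely tractable. Consider a stationary solution of

$$dX_t=b_\theta(X_t)\,dt+\sigma_\theta(X_t)\,dW_t,\tag{1}$$

where $\theta$ lies in a compact set $\Theta\subset\mathbb R^r$. The data are $Y_{i\Delta}=X_{i\Delta}+\varepsilon_{i\Delta}$, with a fixed step $\Delta>0$. Starting from a contrast of Lacour [10], El Kolei and Navarro [4] estimate the true value $\theta_0$ by a minimizer $\hat\theta_n$ of an explicit empirical criterion. Their main result, [4, Theorem 3.1], describes the asymptotic behavior of this estimator.

The proof in [4] works with the zeros of the score $S_n$. It establishes a uniform law of large numbers for the Hessian by a finite covering, uses a second one for the score, and separates the limiting score from zero. Existence, local uniqueness and normality of a consistent zero are then imported from [8, Theorems 1.58 and 1.60]. Jacod and Sørensen [7] develop this theory by means of the contraction principle.

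The shortest earlier route that we know is assembled from standard results. One proves a uniform law, or follows the covering argument of Wald [14], and obtains consistency because the minimum is well separated. A Taylor expansion then gives normality; see [11, Lemma 2.4, Theorems 2.1 and 3.1] and [13, Chapter 5]. Uniqueness takes a further argument, such as the inverse function theorem in [5] or [7, Theorems 2.5 and 2.7].

In this paper we discard one null set at the outset and then argue with sequences of points in $\Theta$. Limit points of empirical minimizers minimize the limiting contrast, which gives consistency. The rest comes from the formula

$$\hat\theta_n=a_n-\big(\mathcal V^{-1}+o(1)\big)S_n(a_n)\qquad\text{for every sequence }a_n\to\theta_0,$$

where $\mathcal V$ is the limiting Hessian. The choice $a_n=\theta_0$ gives normality. Choosing for $a_n$ a competing solution gives uniqueness.

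Compared with the routes above, this removes the finite covering, the separation bounds and the fixed point or inverse function theorem. We never differentiate under an expectation, and we never need to establish continuity of the limiting contrast, score or Hessian. Apart from the mixing property of the diffusion, which belongs to the setting of [4], the only probabilistic results used are Birkhoff's theorem and Slutsky's lemma.

The ingredients are classical, and what we offer is their arrangement into a shorter proof. Suprema over small balls are Wald's device. Working with a countable family of balls is standard in the theory of epi-convergence (see [12]), and our Lemma 4.1 is an elementary case of the ergodic theorems of Korf and Wets [9] and Choirat, Hess and Seri [2]. On a compact set it is equivalent to the uniform law, but this form is quicker both to prove and to apply, and we prove it in full. The displayed formula is Cramér's linearization [3] with a free base point, as for one-step estimators [13, Section 5.7].

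Section 2 recalls the estimator and the assumptions, including the way we read the domination condition. Section 3 states the theorem and a conditional consequence for the Hermite approximations of [4]. Section 4 contains the proofs.

## 2 The minimum contrast estimator

### 2.1 Notations

Probabilities and expectations are taken under $\theta_0$, and $\Delta$ is dropped from the notation where possible. Put $\mathbf Y_i=(Y_{i\Delta},Y_{(i+1)\Delta})$ and

$$P_nf=\frac1n\sum_{i=1}^nf(\mathbf Y_i),\qquad Pf=\mathbb E[f(\mathbf Y_1)].$$

A family $(f_\theta)_{\theta\in T}$ is *dominated* if $\|f_\theta\|\le h$ for all $\theta\in T$, for some $h$ with $Ph<\infty$. It is *locally dominated* if this holds on a neighborhood in $T$ of each point of $T$. A star denotes the Fourier transform, a prime denotes transposition, and $\nabla$ acts on $\theta$.

### 2.2 Minimum contrast estimation

Let $\Pi_\theta$ be the transition density of (1) over one step, restricted to a compact set $A$, and let $f_\varepsilon$ be the density of the noise. Define

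$$\mathcal K^1_h(x)=\frac1{2\pi}\int e^{ixu}\frac{h^*(u,0)}{f_\varepsilon^*(-u)}\,du,\qquad
\mathcal K^2_h(x,y)=\frac1{4\pi^2}\iint e^{i(xu+yv)}\frac{h^*(u,v)}{f_\varepsilon^*(-u)f_\varepsilon^*(-v)}\,du\,dv,$$

and

$$g_\theta(x,y)=\mathcal K^1_{\Pi_\theta^2}(x)-2\mathcal K^2_{\Pi_\theta}(x,y),\qquad s_\theta=\nabla g_\theta .$$

As in [4], it is understood that $g_\theta$ is Borel, $P$-integrable and continuously differentiable in $\theta$. The contrast, the score and their limits are

$$\gamma_n(\theta)=P_ng_\theta,\quad \gamma(\theta)=Pg_\theta,\qquad S_n(\theta)=P_ns_\theta,\quad S(\theta)=Ps_\theta,$$

and we put $\mathcal V=P\nabla s_{\theta_0}$. A continuous function attains its minimum on $\Theta$, and the estimator is any measurable choice

$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\gamma_n(\theta).\tag{2}$$

### 2.3 Assumptions

We keep the labels of [4], whose Assumption A 1 is not a hypothesis of the theorem.

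**A 2. Stationarity & ergodicity.** The coefficients $b_\theta$ and $\sigma_\theta$ grow at most linearly. The scale density $\varsigma_\theta=\exp(-2\int b_\theta/\sigma_\theta^2)$ is non-integrable at both ends of the state space. The speed density $m_\theta=1/(\varsigma_\theta\sigma_\theta^2)$ is integrable, and the density of $X_0$ is proportional to it. At both ends, $\sigma_\theta m_\theta$ tends to zero and $(\partial_x\sigma_\theta-2b_\theta/\sigma_\theta)^{-1}$ has a finite limit.

These conditions make $X$ strictly stationary and $\alpha$-mixing [6], and they have no other role here.

**A 3. Regularity.** The errors are i.i.d., centered, square integrable and independent of $X$. Their density is known, belongs to $\mathbb L_2(\mathbb R)$ and has a nowhere vanishing Fourier transform. The function $\Pi_\theta$ is twice continuously differentiable in $\theta$ and lies, with these derivatives, in $\mathbb L_1(A)\cap\mathbb L_2(A)$. Both $\mathcal K^1_{\Pi_\theta^2}$ and $\mathcal K^2_{\Pi_\theta}$ are integrable.

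**A 4. Asymptotic assumptions.** There is an open ball $\mathcal U\subset\Theta$ centered at $\theta_0$ such that:

- (i) $\theta_0$ is the only minimizer of $\gamma$ on $\Theta$, and $\mathcal V$ is invertible;
- (ii) for $\theta\in\mathcal U$, $s_\theta$ is $P$-integrable and continuously differentiable in $\theta$;
- (iii) $(s_\theta)$ is dominated on compact sets of parameters;
- (iv) $(\nabla s_\theta)$ is dominated on $\mathcal U$;
- (v) whenever $S(\theta)=0$, $\sqrt n\,S_n(\theta)$ converges in law to $\mathcal N(0,\Omega_\theta)$, where $\Omega_\theta$ is the long-run covariance matrix of $(s_\theta(\mathbf Y_i))_i$.

Derivatives on a compact set call for a convention, which [4] leaves implicit. If $\Theta$ is convex, A 4(iii) is needed on $\Theta$ only. Otherwise, derivatives refer as usual to an open set containing $\Theta$, and the compact sets in A 4(iii) are taken in that open set. Remark 3.1 explains why a convention is needed and what holds without one.

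## 3 Asymptotic properties of the minimum contrast estimator

**Theorem 3.1.** *Suppose that A 2–A 4 hold, with the convention above, and let $\hat\theta_n$ be given by (2).*

*(a) Almost surely, $\hat\theta_n\to\theta_0$, and $\hat\theta_n$ is the only minimizer of $\gamma_n$ for all large $n$.*

*(b) $\sqrt n(\hat\theta_n-\theta_0)\to\mathcal N(0,\Sigma)$ in law, where $\Sigma=\mathcal V^{-1}\Omega_{\theta_0}(\mathcal V^{-1})'$.*

*(c) Suppose also that $(s_\theta)$ is locally dominated on $\Theta$ and that $S(\theta)\neq0$ for $\theta\ne\theta_0$. Then, almost surely, $\hat\theta_n$ is the only zero of $S_n$ in $\Theta$ for all large $n$.*

Subsection 4.1 contains the proof. A property that almost surely holds for all large $n$ has probability tending to one, and uniqueness in $\Theta$ excludes other solutions in every subset of $\Theta$. Hence Theorem 3.1 contains all the conclusions of [4, Theorem 3.1].

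**Remark 3.1.** If A 4(iii) is dropped altogether, the theorem still holds for the minimizer over a closed ball $J\subset\mathcal U$ centered at $\theta_0$, with uniqueness in all of $\Theta$ in (c). This gives a consistent, asymptotically normal zero of the score, unique under the hypotheses of (c), which is what the argument of [4] produces. For the global minimizer over an arbitrary compact set, consistency does not follow from ergodicity and A 4 if (iii) is imposed only at the points of $\Theta$. Both claims are checked in Subsection 4.2.

In practice, [4] replaces $\Pi_\theta$ by the Hermite expansion of order $K$ of Aït-Sahalia [1]. Write $\gamma_n^{(K)}$ for the resulting contrast and $\hat\theta_n^{(K)}$ for a measurable minimizer of it.

**Corollary 3.1.** *In addition to A 2–A 4, suppose that each $\gamma_n^{(K)}$ is continuous in $\theta$ and that, for each $n$,*

$$\delta_{n,K}=\sup_{\Theta}|\gamma_n^{(K)}-\gamma_n|\to0\quad\text{in probability as }K\to\infty.\tag{3}$$

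*Then, for fixed $n$, the distance from $\hat\theta_n^{(K)}$ to $\arg\min\gamma_n$ tends to zero in probability. Moreover, there is a sequence $K_n\to\infty$ such that $\sqrt n(\hat\theta_n^{(K_n)}-\hat\theta_n)\to0$ in probability. In particular, $\hat\theta_n^{(K_n)}$ is consistent and satisfies (b).*

See Subsection 4.3 for the proof. The companion result [4, Theorem 3.2] infers (3) from the convergence of the densities. Since deconvolution is unbounded, we keep (3) as a hypothesis and do not claim that result in its unconditional form. Theorem 3.1 does not depend on this point.

## Conclusion

The main theorem of [4] reduces to the ergodic theorem for countably many functions, a limit point argument and one linearization. The explicit form of $g_\theta$ plays no part. The proof therefore also covers contrasts modified by a fixed weight or a smooth cut-off, provided that they have the regularity of Subsection 2.2 and satisfy A 4.

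## 4 Proofs

### 4.1 Proof of Theorem 3.1

#### 4.1.1 Averages at a moving parameter

The sequence $(\mathbf Y_i)$ is stationary and ergodic. Indeed, two bounded functions of disjoint finite blocks of observations are independent given $X$. Their covariance is therefore that of their conditional expectations, which are bounded functions of the corresponding blocks of $X$. It tends to zero as the blocks move apart, because $X$ is $\alpha$-mixing. Birkhoff's theorem thus gives $P_nf\to Pf$ almost surely whenever $P|f|<\infty$.

**Lemma 4.1.** *Let $T\subset\mathbb R^r$, and let $(f_\theta)_{\theta\in T}$ be a locally dominated family of Borel functions, continuous in $\theta$, with values in a Euclidean space. Almost surely, for all $\tau\in T$,*

$$P_nf_\theta\to Pf_\tau\qquad\text{as }n\to\infty\text{ and }\theta\to\tau\text{ jointly}.\tag{4}$$

*Proof.* We may take $f$ real. Consider the countably many open balls $B$ with rational center and radius that meet $T$ and on which $f$ is dominated. Put $f^B=\sup_{\theta\in B\cap T}f_\theta$. By continuity this is a countable supremum, so $f^B$ is Borel, and it is integrable. Outside a single null set, $P_nf^B\to Pf^B$ for every such $B$. Hence, whenever $\tau\in B\cap T$,

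$$\limsup_{n\to\infty,\ \theta\to\tau}P_nf_\theta\le Pf^B .$$

As $B$ shrinks to $\tau$, the right side tends to $Pf_\tau$ by dominated convergence. The same argument for $-f$ gives (4). □

The lemma applies to $s_\theta$ on $\Theta$ by A 4(iii), and to $\nabla s_\theta$ on $\mathcal U$ by A 4(ii) and (iv). It also applies to $g_\theta$ on $\Theta$. Indeed, if $h$ dominates the score on a closed ball around $\tau$, or on $\Theta$ in the convex case, then $|g_\theta|\le|g_\tau|+\|\theta-\tau\|h$ there. From now on, fix a sample path outside these three null sets.

#### 4.1.2 Consistency, asymptotic normality and uniqueness

*Consistency.* Let $\tau$ be a limit point of $(\hat\theta_n)$. By (4), passing to the limit along a subsequence in $\gamma_n(\hat\theta_n)\le\gamma_n(\theta_0)$ gives $\gamma(\tau)\le\gamma(\theta_0)$. So $\tau=\theta_0$ by A 4(i). As $\Theta$ is compact, $\hat\theta_n\to\theta_0$. Since $\theta_0$ is interior, $S_n(\hat\theta_n)=0$ for large $n$, and (4) then gives $S(\theta_0)=0$. This paragraph applies equally to any other sequence of minimizers.

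*The identity.* Let $a_n\to\theta_0$. The segment from $\hat\theta_n$ to $a_n$ shrinks to $\theta_0$, so for large $n$

$$S_n(a_n)=S_n(a_n)-S_n(\hat\theta_n)=M_n(a_n-\hat\theta_n),\qquad M_n=\int_0^1\nabla S_n\big(\hat\theta_n+t(a_n-\hat\theta_n)\big)\,dt .$$

By (4), the integrand tends to $\mathcal V$ uniformly in $t$. Thus $M_n\to\mathcal V$, and for large $n$

$$\hat\theta_n=a_n-M_n^{-1}S_n(a_n),\qquad M_n^{-1}\to\mathcal V^{-1}.\tag{5}$$

*Normality.* Take $a_n=\theta_0$, and set $M_n=\mathcal V$ whenever it is undefined or singular. Almost surely, $M_n^{-1}\to\mathcal V^{-1}$ and, for large $n$,

$$\sqrt n(\hat\theta_n-\theta_0)=-M_n^{-1}\sqrt n\,S_n(\theta_0).$$

Since $S(\theta_0)=0$, Assumption A 4(v) and Slutsky's lemma give (b).

*Uniqueness.* For (a), let $a_n$ be a minimizer of $\gamma_n$ farthest from $\hat\theta_n$. By the first paragraph, $a_n\to\theta_0$ and $S_n(a_n)=0$ for large $n$.

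For (c), let $a_n$ be a zero of $S_n$ in $\Theta$ farthest from $\hat\theta_n$; the zero set is compact, and nonempty for large $n$. By (4), every limit point of $(a_n)$ is a zero of $S$, so again $a_n\to\theta_0$.

In both cases (5) reads $\hat\theta_n=a_n$. The farthest solution is $\hat\theta_n$ itself, so there is no other. □

### 4.2 Proof of Remark 3.1

On $J$, the mean value inequality together with A 4(ii) and (iv) dominates $s_\theta$, and then $g_\theta$. Subsection 4.1 therefore applies with $J$ in place of $\Theta$. In the proof of (c), $a_n$ may still range over all zeros in $\Theta$. That step needs (4) on $\Theta$ only for $s_\theta$, which is locally dominated by the hypothesis of (c).

For the second claim we give an abstract contrast, not one of deconvolution type. Let

$$\Theta=[-1,1]\cup\{2\}\cup\{2+1/k:k\ge1\},$$

and let the observations be i.i.d., equal to $k\ge1$ with probability $2^{-k}$. Choose smooth functions $\beta_k$ equal to $1$ near $2+1/k$ and to $0$ near every other point of $\Theta$. Put $g_\theta(k)=\theta^2-2^k\beta_k(\theta)$.

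On $\Theta$ we have $s_\theta=2\theta$. Also $\gamma(\theta)=\theta^2$ on $[-1,1]$, and $\gamma\ge3$ on the rest of $\Theta$. So A 4 holds with $\theta_0=0$ and $\Omega_{\theta_0}=0$, condition (iii) being imposed on $\Theta$ only. If one of the first $n$ observations equals some $k$ with $2^k>9n$, then

$$\gamma_n(2+1/k)\le9-2^k/n<0,$$

whereas $\gamma_n\ge0$ on $[-1,1]$. In that case $\hat\theta_n\ge2$. This event has probability at least $1-(1-\frac1{9n})^n\ge1-e^{-1/9}$, so $\hat\theta_n$ is not consistent. □

### 4.3 Proof of Corollary 3.1

Let $d_{n,K}$ be the distance from $\hat\theta_n^{(K)}$ to $\arg\min\gamma_n$. The definition of $\hat\theta_n^{(K)}$ gives

$$\gamma_n(\hat\theta_n^{(K)})\le\min\gamma_n+2\delta_{n,K}.$$

Fix $n$. By (3), every subsequence of orders $K$ has a further subsequence along which $\delta_{n,K}\to0$ almost surely. Along it, every limit point of $\hat\theta_n^{(K)}$ minimizes the continuous function $\gamma_n$, so $d_{n,K}\to0$ by compactness. Hence $d_{n,K}\to0$ in probability.

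Now choose $K_n\ge n$ with $\mathbb P(d_{n,K_n}>1/n)\le1/n$. By Theorem 3.1(a), $d_{n,K_n}=\|\hat\theta_n^{(K_n)}-\hat\theta_n\|$ with probability tending to one. Thus $\sqrt n(\hat\theta_n^{(K_n)}-\hat\theta_n)\to0$ in probability, and Slutsky's lemma gives the last assertion. □
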